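\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Products and compositions of Barron functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In dimension $d\geq2$, a product of two Barron functions, or a smooth function of one, need not be a Barron function. We determine what these operations produce. Superpositions of products of $k$ ReLU neurons form spaces which grow strictly until $k=d$ and then stop growing. The last one is a Banach algebra. It contains $\Phi\circ f$ for all Barron maps $f$ and all $\Phi\in C^s$ if $s>d+1$, but not if $s<d+1$.

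We also find the worst-case Barron norm needed to approximate $\Phi\circ f$ uniformly to accuracy $\eps$. Its exact order is $\log(1/\eps)$ if $s\geq\frac{d+3}2$ and $\eps^{1-\frac{d+3}{2s}}$ otherwise. Hence, in fixed dimension, smooth layers placed on top of a ReLU layer do not change the optimal two-layer approximation exponent $\frac12+\frac3{2d}$. The main tool is an exact expansion of $\Phi\circ f$ which terminates at order $d$, regardless of the width of $f$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $\sigma(u)=\max\{u,0\}$. A two-layer ReLU network on the cube $Q=[-1,1]^d$ is a sum
\begin{equation}\label{eq network}
f(x)=\sum_{i=1}^m a_i\,\sigma(\ell_i(x)),\qquad \ell_i(x)=w_i^Tx+b_i,
\end{equation}
and its path norm is $\sum_i|a_i|\,(|w_i|_{\ell^1}+|b_i|)$. The uniform limits of networks of bounded path norm make up Barron space $\B$ \cite{Bar93,Bac17,EMW22}. A function in $\B$ can be approximated with $m$ neurons up to a uniform error of order $m^{-\frac12-\frac3{2d}}$, and this exponent is optimal \cite{Mat96,Sie23}.

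Membership in $\B$ is easily destroyed. E and Wojtowytsch \cite{EW20a} proved that the singularities of a Barron function are flat, and drew two conclusions for $d\geq2$. Among the diffeomorphisms of the input space, only affine ones preserve Barron space. Moreover, Barron space is not closed under products, although it is when $d=1$.

We ask what happens on the output side. Given Barron functions $f_1,\dots,f_r$ and a regular function $\Phi$, what kind of object is $\Phi(f_1,\dots,f_r)$, and how far is it from $\B$? Such functions occur whenever a network is followed by a gate, a softmax, a loss function or a layer with smooth activation. One might expect every further multiplication to enlarge the space. One might also expect a non-polynomial $\Phi$, which couples all neurons to each other, to ruin the approximation rate. Neither happens. In this article we prove the following.

\begin{itemize}
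\item Let $\B_k$ be the space of superpositions of products of $k$ neurons. Then
\[
\B=\B_1\subsetneq\B_2\subsetneq\dots\subsetneq\B_d=\B_{d+1}=\cdots
\]
(Theorems \ref{theorem algebra} and \ref{theorem necessary}). Thus $\A=\B_d$ is a Banach algebra. The algebra property of one-dimensional Barron space is the case $d=1$.
\item Outer functions of class $C^s$ map Barron functions into $\A$ if $s>d+1$, and in general do not if $s<d+1$ (Theorem \ref{theorem exact}).
\item If $s\geq\frac{d+3}2$, then $\Phi\circ f$ is within $\eps$ of a Barron function of norm $O(\log(1/\eps))$. For smaller $s$ the norm is $O(\eps^{1-\frac{d+3}{2s}})$. Both bounds are sharp for all $d\geq2$, even if $r=1$ (Theorem \ref{theorem cost}). In the first case, $m$ ordinary ReLU neurons achieve the error $O(m^{-\frac12-\frac3{2d}}\log m)$.
\end{itemize}

Products and compositions are usually accommodated by adding a layer, see \cite{LGMRA17} and \cite[Section 1.2]{EW20b}. Without an additional layer, the closest result we know is that of Yang and Zhou \cite{YZ23}. They show that a $C^s$-function is Barron if $s>\frac{d+3}2$, and that it is within $\eps$ of a function of Barron norm $O(\eps^{1-\frac{d+3}{2s}})$ if $s<\frac{d+3}2$. A Sobolev version is given in \cite{MSX24}. In our setting this is the case of affine $f$. A general composition $\Phi\circ f$ is only Lipschitz, so their theorem yields the norm $\eps^{-(d+1)/2}$ and the rate $m^{-1/d}$, however smooth $\Phi$ may be. Our result shows that the roughness of $f$ costs at most a logarithm.

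A logarithmic upper bound on the Barron norm was recently obtained by Wojtowytsch \cite{Woj26} in a different problem, the harmonic extension of Barron boundary data. We keep $d$ fixed and let $\eps\to0$. The results of \cite{ES16,VJOB22} on removing a layer concern the dependence on $d$ instead.

Two ideas are borrowed from the combinatorics of hyperplanes. Varchenko and Gel'fand \cite{VG87} showed that a function which is constant on the chambers of an arrangement in $\R^d$ is a polynomial of degree at most $d$ in the associated Heaviside functions. We use the relation behind their theorem. The additional difficulty is to obtain bounds which survive when the hyperplanes degenerate. The cones in our expansion are the flipped tangent cones from the polytope decomposition of Agapito and Godinho \cite{AG07}. We give a direct proof of the identity that we need.

Section \ref{section products} treats products. In Section \ref{section formula} we derive the expansion and localize it. It is applied to exact representation in Section \ref{section exact} and to approximation in Section \ref{section approximation}.

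\subsection{Notation}
We write $Q^n=[-1,1]^n$, $Q=Q^d$, and $|\cdot|$ for the Euclidean norm. For an affine function $\ell(x)=w^Tx+b$ we set $\|\ell\|=\max_Q|\ell|=|w|_{\ell^1}+|b|$. The compact set $\{\|\ell\|\leq1\}$ is denoted by $L$. For $k\geq1$, the space $\B_k=\B_k(Q)$ consists of the functions
\[
F(x)=\int_{L^k}\sigma(\ell_1(x))\cdots\sigma(\ell_k(x))\dd\mu(\ell_1,\dots,\ell_k),\qquad x\in Q,
\]
where $\mu$ is a finite signed measure. The norm is the infimum of the total variation of $\mu$ over all such representations. Thus $\B_1=\B$. We let $\B_0$ be the space of constants.

As a quotient of a space of measures, $\B_k$ is a Banach space. The functions in its unit ball are bounded by $1$ and $k$-Lipschitz. By weak-$*$ compactness and the weak-$*$ density of discrete measures, the unit ball is the closure in $C(Q)$ of the symmetric convex hull of the products $\sigma(\ell_1)\cdots\sigma(\ell_k)$. Norm bounds therefore pass to uniform limits and to integrals, which we use without further comment. Taking product measures gives $\|FG\|_{\B_{j+k}}\leq\|F\|_{\B_j}\|G\|_{\B_k}$. Since $\sigma(1)=1$, we have $\B_k\subseteq\B_{k+1}$. For $f:Q\to\R^r$ we put $\|f\|_\B=\sum_i\|f_i\|_\B$.

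If $s=n+\alpha$ with an integer $n\geq0$ and $0<\alpha\leq1$, then $C^s(\R^r)$ is the H\"older space $C^{n,\alpha}(\R^r)$ with its usual norm. We say that $\Phi$ is \emph{smooth at frequency} $t\geq1$ if $\|D^n\Phi\|_\infty\leq c_nt^n$ for all $n\geq0$, with constants $c_n$ independent of $t$. By the Littlewood--Paley decomposition, any $\Phi$ with $\|\Phi\|_{C^s}\leq1$ can be written as
\begin{equation}\label{eq LP}
\Phi=\sum_{j\geq0}2^{-js}\Phi_j,\qquad \Phi_j\text{ smooth at frequency }2^j,\quad c_n=c_n(r,s).
\end{equation}
Unless stated otherwise, constants $c,C>0$ depend only on $d$, $r$, $s$ and the $c_n$. They never depend on the width of a network.

\section{Products of Barron functions}\label{section products}

\subsection{The algebra generated by Barron space}

\begin{theorem}\label{theorem algebra}
We have $\B_{d+1}=\B_d$ and $\|F\|_{\B_d}\leq16\,d(d+1)\,\|F\|_{\B_{d+1}}$. Consequently $\A:=\B_d$ contains every $\B_k$, and it is a Banach algebra once its norm is multiplied by a suitable constant.
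\end{theorem}

\begin{proof}
{\bf Changing signs.} Let $\ell_1,\dots,\ell_n\in L$ and $\kappa_i\in\{\pm1\}$. Applying $\sigma(\ell)=\sigma(-\ell)+\ell$ to one factor at a time, we see that
\begin{equation}\label{eq flip}
\prod_{i=1}^n\sigma(\ell_i)-\prod_{i=1}^n\sigma(\kappa_i\ell_i)\quad\text{is a sum of at most $n$ terms}\quad \ell_j\prod_{i\neq j}\sigma(\pm\ell_i).
\end{equation}
If the gradients of the $\ell_i$ are linearly dependent, the signs can be chosen so that $\prod_i\sigma(\kappa_i\ell_i)\equiv0$. Indeed, some non-trivial combination $\sum_i\alpha_i\ell_i$ is a constant $\leq0$. If $\kappa_i\alpha_i\geq0$ for all $i$, the functions $\kappa_i\ell_i$ cannot all be positive at the same point.

{\bf Squares.} For $0<\tau\leq1$ let $q_\tau(u)=2\int_0^\tau\sigma(u-v)\dd v$. Then
\[
q_\tau(u)=\sigma(u)^2\quad\text{for }u\leq\tau,\qquad\qquad\|q_\tau(\ell)\|_\B\leq3\tau\quad\text{for }\ell\in L.
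\]
Taking $\tau=1$ gives $\|\ell^2\|_\B\leq6$. By polarization, $\|\ell\ell'\|_\B\leq12$ for $\ell,\ell'\in L$.

{\bf Absorbing an affine factor.} We claim that
\begin{equation}\label{eq absorb}
\Big\|\ell\prod_{i=1}^d\sigma(\ell_i)\Big\|_{\B_d}\leq16\,d\qquad\text{for all }\ell,\ell_1,\dots,\ell_d\in L.
\end{equation}
By \eqref{eq flip} and the previous step, changing the signs of any of the $\ell_i$ alters the function by at most $12d$ in the norm of $\B_d$. This proves the claim if the gradients of $\ell_1,\dots,\ell_d$ are dependent.

Otherwise $\ell=\alpha_0+\sum_i\alpha_i\ell_i$, where the coefficients may be arbitrarily large. Replacing $\ell$ by $-\ell$, we may assume that $\alpha_0\geq0$. At the cost of $12d$, we then change the signs of the $\ell_i$ so that all $\alpha_i\geq0$. If $\prod_i\sigma(\ell_i)$ now vanishes on $Q$, we are done. If not, consider any $x\in Q$ where it is non-zero. The numbers $\alpha_0$ and $\alpha_i\ell_i(x)$ are non-negative and add up to $\ell(x)\leq1$. Hence $\alpha_0\leq1$ and $\ell_i(x)\leq\tau_i:=1/\max\{1,\alpha_i\}$. It follows that
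\[
\ell\prod_{i=1}^d\sigma(\ell_i)=\alpha_0\prod_{i=1}^d\sigma(\ell_i)+\sum_{j=1}^d\alpha_j\,q_{\tau_j}(\ell_j)\prod_{i\neq j}\sigma(\ell_i)
\]
at $x$. At all other points of $Q$, both sides vanish. Since $\alpha_j\tau_j\leq1$, the right hand side has norm at most $1+3d$, and \eqref{eq absorb} follows.

{\bf Conclusion.} Any $d+1$ gradients are dependent. By the first step, a product of $d+1$ neurons is thus a sum of at most $d+1$ functions as in \eqref{eq absorb}. This proves the norm estimate. Iterating it gives $\|F\|_{\B_d}\leq(16d(d+1))^{k-d}\|F\|_{\B_k}$ for $k\geq d$. The case $k=2d$ shows that multiplication is bounded on $\B_d$.
\end{proof}

\begin{remark}
The algebra $\A$ is minimal in the following sense. Let $X\subseteq C(Q)$ be a Banach algebra into which $\B$ embeds continuously and whose unit ball, like that of $\B$, is closed under uniform convergence. Then products of $d$ neurons are bounded in $X$, so $\A\subseteq X$.
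\end{remark}

\subsection{The number of factors}
The jump of the normal derivative of a Barron function across a hyperplane is constant almost everywhere, as one sees from the jump formula in \cite[Section 5.3]{EW20a}. More generally, taking a jump removes one factor.

\begin{lemma}\label{lemma jump}
Let $n\geq2$, $k\geq1$ and $F\in\B_k(Q^n)$. The limit
\[
JF(x')=\lim_{h\searrow0}\frac{F(x',h)+F(x',-h)-2F(x',0)}h
\]
exists for all $x'\in Q^{n-1}$ and agrees almost everywhere with a function in $\B_{k-1}(Q^{n-1})$.
\end{lemma}

\begin{proof}
The operator $J$ is a sum of two one-sided derivatives, so it obeys the product rule on products of neurons. If $\mu$ represents $F$, dominated convergence gives
\[
JF(x')=\sum_{i=1}^k\int_{L^k}|\partial_n\ell_i|\;1_{\{\ell_i(x',0)=0\}}\prod_{j\neq i}\sigma(\ell_j(x',0))\dd\mu.
\]
The function $\ell_i(\cdot,0)$ vanishes either identically or only on a null set. By Fubini's theorem, for almost every $x'$ we may replace the indicator by $1_{\{\ell_i(\cdot,0)\equiv0\}}$, which does not depend on $x'$.
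\end{proof}

\begin{theorem}\label{theorem necessary}
Let $1\leq k\leq d$ and $\Phi:\R\to\R$. Assume that $\Phi\circ f\in\B_k$ for every finite two-layer network $f$.
\begin{enumerate}
\item If $k<d$, then $\Phi$ is a polynomial of degree at most $k$.
\item If $k=d$, then the distribution $\Phi^{(d+1)}$ is a locally finite measure.
\end{enumerate}
In particular, $\B_k\neq\B_{k+1}$ for $k<d$.
\end{theorem}

\begin{proof}
Let $f_{n,R}(x)=Rx_1+\sigma(x_2)+\dots+\sigma(x_n)$. We say that $\Psi:\R\to\R$ has property $P(n,k)$ if $\Psi\circ f_{n,R}\in\B_k(Q^n)$ for all $R>0$. By restriction, $\Phi$ has $P(n,k)$ for every $n\leq d$.

Suppose that $\Psi$ has $P(n,k)$ for some $n\geq2$ and $k\geq1$. Restriction to the $x_1$-axis shows that $\Psi$ is locally Lipschitz. By Lemma \ref{lemma jump}, its right derivative $\Psi_+'$ exists everywhere, and
\[
J(\Psi\circ f_{n,R})=\Psi_+'\circ f_{n-1,R}
\]
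agrees almost everywhere with a function in $\B_{k-1}(Q^{n-1})$. Fixing suitable negative values of $x_2,\dots,x_{n-1}$, we find that $\Psi_+'$ agrees with a continuous function almost everywhere in $[-R,R]$. Hence $\Psi$ is continuously differentiable, the agreement holds everywhere, and $\Psi'$ has $P(n-1,k-1)$.

If $k<d$, we start from $P(k+1,k)$ and conclude that $\Phi^{(k)}$ has $P(1,0)$, so it is constant. If $k=d$, we start from $P(d,d)$ and conclude that $\Phi^{(d-1)}$ has $P(1,1)$. This gives (2), because the second derivative of a Barron function of one variable is a finite measure. For the last claim, apply (1) to $\Phi(u)=u^{k+1}$.
\end{proof}

\section{A representation formula for compositions}\label{section formula}

\subsection{Expansion around a point}
Let $f$ be as in \eqref{eq network}, now with $a_i\in\R^r\setminus\{0\}$, and let $z\in\R^d$. Denote by $\mathcal S$ the family of subsets of $\{1,\dots,m\}$ with at most $d$ elements. We say that $f$ is in \emph{general position with respect to} $z$ if the following hold for all $S\in\mathcal S$.
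\begin{itemize}
\item The vectors $w_i$, $i\in S$, are linearly independent.
\item The point $p_S$ of $X_S=\{x:\ell_i(x)=0\ \forall\,i\in S\}$ which is closest to $z$ satisfies $\ell_j(p_S)\neq0$ for all $j\notin S$.
\end{itemize}
Here $X_\emptyset=\R^d$ and $p_\emptyset=z$. In general position, no $d+1$ of the functions $\ell_i$ have a common zero. We can write
\[
p_S-z=\sum_{i\in S}\lambda_i^S\,w_i.
\]
No coefficient vanishes, since $\lambda_i^S=0$ would imply $p_{S\setminus\{i\}}=p_S$ and thus $\ell_i(p_{S\setminus\{i\}})=0$. For $\tau\in[0,1]^S$ we define
\[
\kappa_i^S=\operatorname{sign}\lambda_i^S,\qquad\partial_S=\prod_{i\in S}(a_i\cdot\nabla),\qquad A_{S,\tau}=\sum_{j:\,\ell_j(p_S)>0}a_j\ell_j+\sum_{i\in S}\tau_i\,a_i\ell_i.
\]
The affine maps $A_{S,\tau}$ interpolate between the affine pieces of $f$ which meet at $p_S$.

\begin{theorem}\label{theorem formula}
Let $f$ be in general position with respect to $z$, and let $\Phi:\R^r\to\R$ be smooth. Then for all $x\in\R^d$
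\begin{equation}\label{eq formula}
\Phi(f(x))=\sum_{S\in\mathcal S}\ \prod_{i\in S}\sigma\big(\kappa_i^S\ell_i(x)\big)\int_{[0,1]^S}(\partial_S\Phi)\big(A_{S,\tau}(x)\big)\dd\tau.
\end{equation}
The term with index $S$ vanishes at $x$ unless $\dist(z,X_S)\leq|x-z|$.
\end{theorem}

The term with $S=\emptyset$ is $\Phi$ composed with the affine piece of $f$ at $z$.

\begin{proof}
By continuity, we may assume that $\ell_i(x)\neq0$ for all $i$. Put
\[
\kappa_i=\operatorname{sign}\ell_i(x),\qquad H_i=\{y\in\R^d:\kappa_i\ell_i(y)\geq0\}.
\]
Call $S\in\mathcal S$ \emph{active} if $\kappa_i^S=\kappa_i$ for all $i\in S$. Only active sets contribute to \eqref{eq formula}. For an active set,
\[
(p_S-z)^T(x-p_S)=\sum_{i\in S}\lambda_i^S\,\ell_i(x)\geq0,
\]
so $|x-z|\geq|p_S-z|$. This proves the last statement.

{\bf Step 1.} Let $I\subseteq\{1,\dots,m\}$ and $P_I=\bigcap_{i\in I}H_i$. We claim that exactly one active set $S\subseteq I$ satisfies $p_S\in P_I$.

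The polyhedron $P_I$ contains $x$, so it has a unique point $p$ closest to $z$. The set $S=\{i\in I:\ell_i(p)=0\}$ has at most $d$ elements. By the Karush--Kuhn--Tucker conditions, $p-z$ is a non-negative combination of the vectors $\kappa_iw_i$, $i\in S$. Thus $p=p_S$ and $S$ is active. Conversely, let $S\subseteq I$ be active with $p_S\in P_I$. Then $p_S$ satisfies these conditions, which are sufficient by convexity. So $p_S=p$, and $S=\{i:\ell_i(p)=0\}$ by general position.

{\bf Step 2.} Let $E_S$ be the set of $\eta\in\{0,1\}^m$ such that $\eta_j=1_{H_j}(p_S)$ for all $j\notin S$. For $G:\{0,1\}^m\to\R$, consider the mixed difference
\[
\Delta_SG=\sum_{\eta\in E_S}(-1)^{\#\{i\in S\,:\,\eta_i=0\}}\,G(\eta).
\]
We claim that
\begin{equation}\label{eq cube identity}
G(1,\dots,1)=\sum_{S\text{ active}}\Delta_SG.
\end{equation}
It suffices to check this for the monomials $G(\eta)=\prod_{i\in I}\eta_i$, which span all functions on $\{0,1\}^m$. For such $G$, we have $\Delta_SG=1$ if $S\subseteq I$ and $p_S\in P_I$, and $\Delta_SG=0$ otherwise. By Step 1, both sides of \eqref{eq cube identity} equal $1$.

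{\bf Step 3.} We apply \eqref{eq cube identity} to the smooth function
\[
G(\eta)=\Phi\Big(f(x)-\sum_{i=1}^m(1-\eta_i)\,a_i\,|\ell_i(x)|\Big).
\]
The left hand side is $\Phi(f(x))$. The $i$-th neuron contributes $\tau_ia_i\ell_i(x)$ to the argument of $\Phi$, where $\tau_i=\eta_i$ if $\kappa_i=1$ and $\tau_i=1-\eta_i$ if $\kappa_i=-1$. If $j\notin S$ and $\eta_j=1_{H_j}(p_S)$, then in both cases $\tau_j=1_{\{\ell_j(p_S)>0\}}$. On the face of $[0,1]^m$ spanned by $E_S$ we therefore have $G(\eta)=\Phi(A_{S,\tau}(x))$. The fundamental theorem of calculus in the variables $\eta_i$, $i\in S$, gives
\[
\Delta_SG=\prod_{i\in S}|\ell_i(x)|\int_{[0,1]^S}(\partial_S\Phi)\big(A_{S,\tau}(x)\big)\dd\tau.
\]
Finally, $|\ell_i(x)|=\sigma(\kappa_i^S\ell_i(x))$ for $i\in S$ if $S$ is active.
\end{proof}

\begin{remark}
Switching the neurons on one at a time, with their given orientations, produces a similar expansion which involves up to $m$ derivatives of $\Phi$. It is the choice of the signs $\kappa_i^S$ and base points $p_S$ that makes \eqref{eq formula} stop at order $d$.
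\end{remark}

\subsection{Localization}
We now use a separate base point for each cube of side length $1/t$. Fix $\chi\in C_c^\infty((-1,1)^d)$ such that $\sum_{\nu\in\Z^d}\chi(\cdot-\nu)=1$.

Let $t\geq1$ and $0\leq k\leq d$. A \emph{block} of order $k$ and frequency $t$ is a function
\begin{equation}\label{eq block}
U(x)=g(tx)\prod_{i=1}^k\sigma\big(t\,\ell_i(x)\big)
\end{equation}
with the following properties. The functions $\ell_i\in L$ vanish on a common affine subspace $X$ of dimension $d-k$. The function $g$ is smooth, $\|D^ng\|_\infty\leq C_n$ for all $n\geq0$, and $g$ is supported in
\[
\big\{y\in3t\,Q:\dist(y,tX)\leq2\sqrt d\big\}.
\]
This set is covered by $Ct^{d-k}$ unit cubes. Note also that $|t\ell_i(x)|\leq2\sqrt d$ whenever $g(tx)\neq0$.

\begin{lemma}\label{lemma blocks}
Let $\Phi:\R^r\to\R$ be smooth at frequency $t$ and let $\|f\|_\B\leq1$. Then $\Phi\circ f$ is a uniform limit on $Q$ of finite sums $\sum_\alpha\gamma_\alpha U_\alpha$ of blocks of frequency $t$, with $\sum_\alpha|\gamma_\alpha|\leq e^2$. The constants $C_n$ do not depend on $t$ or $f$.
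\end{lemma}

\begin{proof}
The map $f$ is a uniform limit of finite networks with $\sum_i|a_i|\leq1$ and $\|\ell_i\|<1$. After a small perturbation, these are in general position with respect to all the points $\nu/t$ with $\nu\in\Z^d\cap2tQ$. To see this, first perturb the $w_i$. Each of the finitely many conditions $\ell_j(p_S)\neq0$ then excludes one hyperplane in the space of biases, since $p_S$ is an affine function of $(b_i)_{i\in S}$. It remains to write $\Phi\circ f$ as a sum of blocks for such a network $f$.

On $Q$ we have $\sum_{\nu\in\Z^d\cap2tQ}\chi(tx-\nu)=1$. Multiply \eqref{eq formula} for $z=\nu/t$ by $\chi(tx-\nu)$. By the last statement of Theorem \ref{theorem formula}, we may drop all terms with $\dist(\nu,tX_S)>\sqrt d$. Now sum over $\nu$ and collect the remaining terms according to the set $S$ and the sign vector $\kappa=(\kappa_i^S)_{i\in S}$, which depends on $\nu$. We obtain
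\[
\Phi(f(x))=\sum_{S\in\mathcal S}\ \sum_{\kappa\in\{\pm1\}^S}\Big(\prod_{i\in S}|a_i|\Big)\,g_{S,\kappa}(tx)\prod_{i\in S}\sigma\big(t\kappa_i\ell_i(x)\big),
\]
where
\[
g_{S,\kappa}(y)=\sum_\nu\frac{\chi(y-\nu)}{t^{|S|}\prod_{i\in S}|a_i|}\int_{[0,1]^S}(\partial_S\Phi)\big(A^\nu_{S,\tau}(y/t)\big)\dd\tau.
\]
The last sum runs over those $\nu$ whose term was kept and has sign vector $\kappa$, and $A^\nu_{S,\tau}$ is the affine map for the base point $\nu/t$. The support of $g_{S,\kappa}$ is as required with $X=X_S$. Its derivatives are uniformly bounded because the maps $A^\nu_{S,\tau}$ are $1$-Lipschitz, $\Phi$ is smooth at frequency $t$, and the translates of $\chi$ have bounded overlap. Finally,
\[
\sum_{S\in\mathcal S}2^{|S|}\prod_{i\in S}|a_i|\leq\prod_{i=1}^m\big(1+2|a_i|\big)\leq e^2.\qedhere
\]
\end{proof}

\subsection{Smooth functions with compact support}
To estimate blocks, we use that test functions are Barron functions on the whole space. The Radon transform argument below is known \cite{OWSS20,MSX24}. We include it because we need the dependence on the size of the support.

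\begin{lemma}\label{lemma radon}
Let $M\geq R\geq1$ and let $W\in C_c^\infty(\R^n)$ be supported in $[-R,R]^n$. Let $T:\R^d\to\R^n$ be affine, with components of norm $\|T_i\|\leq M$. Then
\[
\|W\circ T\|_\B\leq C(n)\,M\sqrt R\;\|W\|_{H^{n+1}(\R^n)}.
\]
\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives
\[
W(y)=c(n)\int_{S^{n-1}}W_\theta(\theta^Ty)\dd\theta,\qquad W_\theta(u)=\int_\R|\rho|^{n-1}\,\widehat W(\rho\theta)\,e^{i\rho u}\dd\rho.
\]
The function $m_\theta(\rho)=|\rho|^{n+1}\widehat W(\rho\theta)$ lies in $H^2(\R)$. Since $\|(R+|\cdot|)^{-1}\|_{L^2(\R)}=\sqrt{2/R}$, the Cauchy--Schwarz inequality and Plancherel's theorem yield
\[
\int_\R(R+|b|)\,|W_\theta''(b)|\dd b\leq CR^{-1/2}\big(R^2\|m_\theta\|_{L^2}+\|m_\theta''\|_{L^2}\big).
\]
Passing back to Cartesian coordinates, we have
\begin{align*}
\int_{S^{n-1}}\|m_\theta\|_{L^2}^2\dd\theta&=2\int_{\R^n}|\xi|^{n+3}|\widehat W|^2\dd\xi\leq C\|W\|^2_{H^{n+1}},\\
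\int_{S^{n-1}}\|m_\theta''\|_{L^2}^2\dd\theta&\leq C\sum_{j=0}^2\int_{\R^n}|\xi|^{n-1+2j}|D^j\widehat W|^2\dd\xi\leq CR^4\|W\|^2_{H^{n+1}}.
\end{align*}
Therefore $\iint(R+|b|)\,|W_\theta''(b)|\dd b\dd\theta\leq CR^{3/2}\|W\|_{H^{n+1}}$. The real functions $W_\theta$ and $W_\theta'$ vanish at $-\infty$, so $W_\theta(u)=\int W_\theta''(b)\,\sigma(u-b)\dd b$. The claim follows because $\|\theta^TT-b\|\leq\sqrt n\,\frac MR\,(R+|b|)$.
\end{proof}

\section{Exact representation of compositions}\label{section exact}

By Theorem \ref{theorem necessary}, no non-polynomial function maps $\B$ into $\B_k$ if $k<d$. For $k=d$, finitely many derivatives suffice.

\begin{theorem}\label{theorem exact}
If $s>d+1$, then
\[
\|\Phi\circ f\|_\A\leq C\,\|\Phi\|_{C^s(\R^r)}\qquad\text{for all }f:Q\to\R^r\text{ with }\|f\|_\B\leq1.
\]
If $s<d+1$, there exist $\Phi\in C^s(\R)$ and a finite two-layer network $f$ such that $\Phi\circ f\notin\A$.
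\end{theorem}

\begin{proof}
{\bf Sufficiency.} Let $U$ be a block as in \eqref{eq block}. We write $g=\sum_\nu\chi(\cdot-\nu)\,g$, with at most $Ct^{d-k}$ non-zero terms. To each of them we apply Lemma \ref{lemma radon} with $W=\chi\cdot g(\cdot+\nu)$, $T(x)=tx-\nu$, $R=1$ and $M=5t$. This gives $\|g(t\,\cdot)\|_\B\leq Ct^{d-k+1}$ and hence $\|U\|_{\B_{k+1}}\leq Ct^{d+1}$. By Theorem \ref{theorem algebra}, also $\|U\|_\A\leq Ct^{d+1}$. For the functions in \eqref{eq LP}, Lemma \ref{lemma blocks} now yields $\|\Phi_j\circ f\|_\A\leq C2^{j(d+1)}$. The series $\sum_j2^{-js}\,\Phi_j\circ f$ thus converges in $\A$ if $s>d+1$.

{\bf Necessity.} Choose $s<s'<d+1$ and $\Phi(u)=\sum_{j\geq0}2^{-js'}\cos(2^ju)$. Then $\Phi\in C^s(\R)$. The periodic distribution $\Phi^{(d+1)}$ has unbounded Fourier coefficients, so it is not a measure. We conclude by Theorem \ref{theorem necessary}.
\end{proof}

Applying smooth functions a second time does not lead out of $\A$.

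\begin{theorem}\label{theorem closed}
If $F=(F_1,\dots,F_r)\in\A^r$ and $\Phi\in C^\infty(\R^r)$, then $\Phi\circ F\in\A$. Its norm is bounded in terms of $d$, $\Phi$ and the norms $\|F_j\|_\A$.
\end{theorem}

\begin{proof}
In this proof, constants may depend on the norms of the $F_j$, and we work in the complexification of $\A$. Elements of $\A$ are extended to $\R^d$ by means of a representing measure. Since $F$ is bounded on $Q$, we may assume that $\Phi$ has compact support. By Fourier inversion, it suffices to prove that
\[
\|e^{i\xi^TF}\|_\A\leq C\,t^{2d+1},\qquad t=1+|\xi|.
\]

Let $\nu\in\Z^d\cap2tQ$, $z=\nu/t$ and $\ell=w^Tx+b\in L$. For $y\in Q$ we have
\[
\sigma\big(\ell(z+y/t)\big)=\sigma(\ell(z))+\frac1t\Big[\sigma\big(t\ell(z)+w^Ty\big)-\sigma\big(t\ell(z)\big)\Big].
\]
The bracket has Barron norm at most $3$. This is clear if $|t\ell(z)|\leq1$, and otherwise the bracket equals $w^Ty$ or $0$. Also $|\ell(z)|\leq2$. Multiplying out $d$ such factors and integrating, we find $F(z+y/t)=F(z)+t^{-1}G(y)$ with $\|G_j\|_\A\leq C$. As $\A$ is a Banach algebra and $|\xi|\leq t$, the function
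\[
E_\nu(y)=e^{i\xi^TF(z)}\exp\big(i\,\xi^TG(y)/t\big)
\]
satisfies $\|E_\nu\|_\A\leq C$. On $Q$ we have $e^{i\xi^TF(x)}=\sum_\nu\chi(tx-\nu)\,E_\nu(tx-\nu)$, with at most $Ct^d$ terms. In each term, the first factor has norm at most $Ct$ by Lemma \ref{lemma radon}. The second has norm at most $C(3t)^d$ by the homogeneity of $\sigma$.
\end{proof}

\begin{remark}\label{remark deep}
Consider a network of any fixed depth whose first hidden layer uses ReLU and whose later layers use a smooth activation such as $\tanh$. Assume that the incoming weights of every neuron, including the bias, are bounded in $\ell^1$. By induction over the layers, the network lies in a ball of $\A$ which does not depend on the widths. It can thus be rewritten exactly as one infinitely wide layer of $d$-fold products of ReLU neurons. By Theorem \ref{theorem necessary}, $d-1$ factors are not enough even for $\tanh\circ f$.
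\end{remark}

\begin{remark}
We have not settled the endpoint of Theorem \ref{theorem exact}. In particular, we do not know whether the necessary condition in Theorem \ref{theorem necessary}(2) is sufficient for $d\geq2$.
\end{remark}

\section{Approximation by two-layer networks}\label{section approximation}

\subsection{The cost in Barron norm}
We return to ordinary networks without products. Set $s_d=\frac{d+3}2$ and
\[
\Gamma_s(\eps)=\sup_{\Phi,f}\ \inf\big\{\|G\|_\B\::\:\|G-\Phi\circ f\|_{L^\infty(Q)}\leq\eps\big\}.
\]
The supremum is taken over all $\Phi$ with $\|\Phi\|_{C^s(\R^r)}\leq1$ and all $f:Q\to\R^r$ with $\|f\|_\B\leq1$.

\begin{theorem}\label{theorem cost}
Let $d\geq2$, $r\geq1$ and $s>0$. As $\eps\to0$,
\[
\Gamma_s(\eps)\asymp\begin{cases}\eps^{1-s_d/s}&\text{if }s<s_d,\\ \log(1/\eps)&\text{if }s\geq s_d,\end{cases}
\]
with constants which depend only on $d$, $r$ and $s$.
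\end{theorem}

\begin{proof}
{\bf Step 1: Blocks.} Let $U$ be a block of order $k$ and frequency $t$, and let $N\geq1$ be an integer. We construct $\widetilde U$ such that
\begin{equation}\label{eq block cost}
\|U-\widetilde U\|_\infty\leq C\,2^{-N},\qquad\|\widetilde U\|_\B\leq C\,t^{s_d}\big(1+N\,t^{-1/2}\big).
\end{equation}
By the size of its support, $g$ satisfies $\|g\|_{H^n}\leq C(n)\,t^{(d-k)/2}$ for every $n$. If $k=0$, we take $\widetilde U=U$. Lemma \ref{lemma radon} with $T(x)=tx$ and $M=R=3t$ gives $\|U\|_\B\leq Ct^{3/2+d/2}=Ct^{s_d}$.

Let $k\geq1$. Choose a smooth function $\zeta:\R\to[0,1]$ which equals $1$ on $(-\infty,2\sqrt d]$ and $0$ on $[4\sqrt d,\infty)$. Then $\psi(u)=u\,(\zeta(u)-\zeta(2u))$ is smooth and supported in $[\sqrt d,4\sqrt d]$. The function
\[
\sigma_N(u)=\sum_{j=0}^{N-1}2^{-j}\psi(2^ju)=u\,\big(\zeta(u)-\zeta(2^Nu)\big)
\]
satisfies $|\sigma_N(u)-\sigma(u)|\leq4\sqrt d\,2^{-N}$ for $u\leq2\sqrt d$. Hence $\widetilde U(x)=g(tx)\prod_i\sigma_N(t\ell_i(x))$ obeys the first bound in \eqref{eq block cost}.

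To bound the norm independently of the angles between the hyperplanes, we treat the $\ell_i$ as additional variables. Define $W$ on $\R^k\times\R^d$ and, for $j\in\{0,\dots,N-1\}^k$, an affine map $T_j$ by
\[
W(u,y)=\psi(u_1)\cdots\psi(u_k)\,g(y),\qquad T_j(x)=\big(2^{j_1}t\ell_1(x),\dots,2^{j_k}t\ell_k(x),\,tx\big).
\]
Then $\widetilde U=\sum_j2^{-(j_1+\dots+j_k)}\,W\circ T_j$. Lemma \ref{lemma radon} with $R=4\sqrt d\,t$ and $M=2^{\max_ij_i}R$ yields
\[
\|\widetilde U\|_\B\leq C\,t^{3/2}\,t^{(d-k)/2}\sum_j2^{\max_ij_i-(j_1+\dots+j_k)}\leq C\,t^{s_d-k/2}\;k\,2^{k-1}N.
\]
Since $k\geq1$, this proves \eqref{eq block cost}.

{\bf Step 2: Upper bounds.} By Lemma \ref{lemma blocks}, the conclusion \eqref{eq block cost} remains true with $\Phi_j\circ f$ in place of $U$ and $t=2^j$. Fix an integer $K\geq1$ and take $N=\lceil sK\rceil$. We approximate the terms with $j\leq K$ in \eqref{eq LP} and discard the others. This produces $G$ with
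\[
\|G-\Phi\circ f\|_\infty\leq C\,2^{-sK},\qquad\|G\|_\B\leq C\sum_{j=0}^K2^{j(s_d-s)}\big(1+K\,2^{-j/2}\big).
\]
If $s\geq s_d$, the sum is at most $CK$. If $s<s_d$, it is at most
\[
C\,2^{K(s_d-s)}+K(K+1)\max\big\{1,2^{K(s_d-s-1/2)}\big\}\leq C\,2^{K(s_d-s)}.
\]
The upper bounds follow by choosing the smallest $K$ for which the error bound is at most $\eps$.

For the lower bounds it suffices to consider $r=1$.

{\bf Step 3: The logarithmic lower bound.} Let $f(x)=\frac13(x_1+\sigma(x_2))$, and let $\Phi$ agree with a small multiple of $u^2$ on $[-1,1]$. Then $F=\Phi\circ f=c_0\,(x_1+\sigma(x_2))^2$ for some $c_0>0$. Fix an odd function $\phi\in C_c^\infty(-1,1)$ with $\int u\,\phi(u)\dd u=1$. For $0<h\leq1$ set
\[
\Lambda_h(G)=\int\phi(u)\,\frac{G(ue_1+he_2)+G(ue_1-he_2)-2G(ue_1)}h\dd u.
\]
Then $\Lambda_h(F)=c_0\int\phi(u)(2u+h)\dd u=2c_0$ for all $h$. For $\ell\in L$, on the other hand,
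\[
\Lambda_h(\sigma(\ell))=\int\phi(u)\;\sigma\Big(|\partial_2\ell|-\frac{|\ell(ue_1)|}h\Big)\dd u.
\]
Let $\omega=|\partial_1\ell|$. If $\omega=0$, the integral vanishes because $\int\phi=0$. Otherwise, the second factor is $\omega/h$-Lipschitz, bounded by $1$, and supported in an interval of length at most $2h/\omega$. Hence $|\Lambda_h(\sigma(\ell))|\leq C\min\{\omega/h,h/\omega\}$. Summing over dyadic $h$, we obtain
\[
\sum_{j\geq0}|\Lambda_{2^{-j}}(G)|\leq C\,\|G\|_\B\qquad\text{for all }G\in\B.
\]
If $\|G-F\|_\infty\leq\eps$, then $\Lambda_h(G)\geq2c_0-C\eps/h$, which is at least $c_0$ whenever $h\geq C\eps/c_0$. Thus $\|G\|_\B\geq c\log(1/\eps)$ for small $\eps$.

{\bf Step 4: The polynomial lower bound.} The function $f(x)=|x|^2/(6d)$ has Barron norm at most $1$. If $c_0>0$ is small, then $\Phi(u)=c_0t^{-s}\cos(6d\,tu)$ has $C^s$-norm at most $1$ for all $t\geq1$. Let $F=\Phi\circ f=c_0t^{-s}\cos(t|x|^2)$. Fix a non-zero $\beta\in C_c^\infty(\frac14,1)$ with $\beta\geq0$ and set
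\[
\Lambda(G)=\int_QG(x)\,\beta(|x|^2)\,e^{it|x|^2}\dd x.
\]
By the Riemann--Lebesgue lemma in the variable $|x|^2$, we have $|\Lambda(F)|\geq c\,t^{-s}$ for large $t$. We claim that
\begin{equation}\label{eq oscillatory}
|\Lambda(\sigma(\ell))|\leq C\,t^{-s_d}\qquad\text{for all }\ell\in L.
\end{equation}
The spherical means of $\ell$ about the origin are constant, so $\Lambda(\ell)$ decays faster than any power of $t$. Using $\sigma(\ell)=\sigma(-\ell)+\ell$, homogeneity and a rotation, it suffices to consider $\sigma(x_1-b)$ with $0\leq b\leq1$. Its mean over the sphere of radius $\rho$ vanishes for $\rho\leq b$. For $\rho>b$, it is a dimensional constant times
\begin{multline*}
\int_{b/\rho}^1(\rho u-b)(1-u^2)^{\frac{d-3}2}\dd u\\
=(\rho-b)^{\frac{d+1}2}\,\rho^{-\frac{d-1}2}\int_0^1(1-\tau)\,\tau^{\frac{d-3}2}\Big(2-\tau+\frac{b\tau}\rho\Big)^{\frac{d-3}2}\dd\tau,
\end{multline*}
where we substituted $u=1-(1-b/\rho)\tau$. The last integral is a smooth function of $(\rho,b)\in[\frac12,1]\times[0,1]$. With $v=\rho^2$ we have $\rho-b=(v-b^2)/(\rho+b)$, and therefore
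\[
\Lambda\big(\sigma(x_1-b)\big)=\int\beta_b(v)\,\sigma(v-b^2)^{s_d-1}\,e^{itv}\dd v.
\]
Here the functions $\beta_b$ are supported in the support of $\beta$, and their derivatives of each order are bounded uniformly in $b$. Split the integral by a smooth cut-off at $v-b^2\approx1/t$. The inner part is $O(t^{-s_d})$ by its size. The outer part is $O(t^{-s_d})$ after integrating by parts more than $s_d$ times. This proves \eqref{eq oscillatory}.

If $\|G-F\|_\infty\leq\eps$, it follows that $c\,t^{-s}-C\eps\leq|\Lambda(G)|\leq C\,t^{-s_d}\|G\|_\B$. Choosing $t^{-s}$ to be a sufficiently large fixed multiple of $\eps$ gives $\|G\|_\B\geq c\,\eps^{1-s_d/s}$.
\end{proof}

\begin{remark}\label{remark dimension free}
For a fixed number of factors, the constant does not depend on the dimension. Let $k\geq2$ and apply the theorem in dimension $k$ to $\sigma(y_1)\cdots\sigma(y_k)$. Then substitute $y_i=\ell_i(x)$ with $\ell_i\in L$, which does not increase the Barron norm. By convexity, for $\eps\leq\frac12$ every function in the unit ball of $\B_k(Q^d)$ is within $\eps$ of a function of Barron norm at most $C(k)\log(1/\eps)$, for all $d$. This applies to a product of two Barron functions with $k=2$, and to all of $\A$ with $k=d$.
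\end{remark}

\subsection{The cost in neurons}
We use the following theorem of Siegel \cite[Theorem 3]{Sie23}, which builds on \cite{Mat96}. For every $G\in\B$ and $m\geq2$ there is a two-layer network $G_m$ with at most $m$ neurons and path norm at most $C\|G\|_\B$ such that
\[
\|G-G_m\|_{L^\infty(Q)}\leq C\,\|G\|_\B\;m^{-s_d/d}.
\]

\begin{corollary}\label{corollary width}
Let $d\geq2$, $\|\Phi\|_{C^s(\R^r)}\leq1$ and $\|f\|_\B\leq1$. For every $m\geq2$ there is a two-layer ReLU network $G_m$ with at most $m$ neurons such that
\[
\|\Phi\circ f-G_m\|_{L^\infty(Q)}\leq C\begin{cases}m^{-s/d}&\text{if }s<s_d,\\ m^{-\frac12-\frac3{2d}}\,\log m&\text{if }s\geq s_d.\end{cases}
\]
Its path norm is at most $Cm^{(s_d-s)/d}$ in the first case and $C\log m$ in the second. The bounds of the second case also hold for every function in the unit ball of $\A$.
\end{corollary}

\begin{proof}
Apply Siegel's theorem to the approximation from Theorem \ref{theorem cost}, or from Remark \ref{remark dimension free}, with $\eps=c\,m^{-\min\{s,s_d\}/d}$.
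\end{proof}

\begin{remark}
The class of compositions contains a multiple of the unit ball of $\B$. On that ball, the worst-case error is at least $c\,(m\log m)^{-s_d/d}$, even with unrestricted weights \cite[Section 1]{Sie23}. If $r\geq d$, the class also contains a multiple of the unit ball of $C^s$, on which the error is at least $c\,(m\log m)^{-s/d}$ \cite[Section 2]{YZ23}. So the second exponent in Corollary \ref{corollary width} is optimal for all $r$, and the first is optimal for $r\geq d$. In particular, two-layer networks approximate the deep networks of Remark \ref{remark deep} with the same exponent as Barron functions. By Theorem \ref{theorem cost}, the logarithm in the path norm cannot be removed. We do not know whether the logarithm in the error can.
\end{remark}

\end{document}
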